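# Learning the Optimal Chain of Composite Mediators: Closed-Form Solutions and Computational Limits

Claude

*Autonomous unpublished manuscript*

*Running head:* Optimal Chain of Composite Mediators

## Abstract

An exposure often reaches an outcome through several ordered panels of mediators. For a single panel, the composite with the largest indirect effect bisects two path vectors (He, 2026). We ask what replaces the bisector when one composite is chosen in each of $K$ panels and the serial indirect effect is maximised. Bisecting one panel at a time can miss the optimum by an arbitrarily large factor. For two panels, the global solution is a leading singular pair of a rank-one update of the matrix linking them, with one scalar found by convex minimisation. For any $K$, eigendecompositions reduce each panel to a dimension that does not depend on the panel size $p$. The largest absolute effect can then be found to relative accuracy $\epsilon$ in $(K/\epsilon)^{O(K)}p^3+(K/\epsilon)^{O(K^2)}$ operations. Exponential dependence on $K$ is unavoidable under the exponential time hypothesis. For every $\delta>0$, approximation within a factor $\exp(K^{1-\delta})$ is NP-hard, whereas a factor $2\exp(\delta K)$ is attainable in $O(Kp^3)$ operations.

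## 1 Introduction

Molecular studies increasingly measure several panels of candidate mediators that have a natural order. An exposure may alter methylation, then transcription, then protein abundance, and finally disease risk. Repeated measurements of one panel are ordered in the same way. Each panel is too large to interpret feature by feature, so one would like a single score per panel, chosen so that the scores form a strong pathway.

He (2026) solved this problem for one panel. The composite with the largest product of path coefficients bisects the angle between a treatment path vector and an outcome path vector, and it is as cheap to compute as least squares. With several panels, the best score in each depends on the scores chosen on either side. We ask what becomes of the bisector, and of its low cost, along such a chain.

**The serial objective.** Let $X_0=A$ be the exposure, $X_1,\dots,X_K$ the panels, and $X_{K+1}=Y$ the outcome. Form composites $M_k=\omega_k^\top X_k$, with $M_0=A$ and $M_{K+1}=Y$. Let $d_k$ be the coefficient of $M_k$ in the regression of $M_{k+1}$ on $M_k$ and all upstream variables $X_0,\dots,X_{k-1}$. We optimise the serial indirect effect

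$$
h=d_0\,d_1\cdots d_K. \tag{1}
$$

Its maximum defines the *concordant* chain and its minimum the *suppression* chain. For $K=1$, this is the objective of He (2026).

### Related Work

**Serial and composite mediation.** Products such as (1) are standard for prespecified mediators (Taylor et al., 2008). Daniel et al. (2015) study their causal interpretation, and Kundu et al. (2026) test sequential pathways. Zhao et al. (2021) select individual pathways through two large panels. Chén et al. (2018) and Poux-Médard et al. (2026) construct composite or latent mediators by likelihood. To our knowledge, the global optimisation of (1) over composites has not been studied for $K\ge2$.

**Robust control and Lipschitz bounds.** Proposition 1 identifies our optimum with the worst-case gain of a cascade of norm-bounded perturbations. Combettes and Pesquet (2020) and Fazlyab et al. (2019) bound such gains from above for neural networks. Our Propositions 3 and 4 adapt the scaling method for the structured singular value (Packard and Doyle, 1993). That quantity is NP-hard to compute (Braatz et al., 1994), but the known proof uses scalar perturbations and general interconnections, so it does not cover a cascade of full blocks.

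**Optimisation with few quadratic forms.** Problems involving a fixed number of quadratic forms are solvable in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005; Bienstock, 2016). The best resulting bound we know for (1) is $(Kp)^{O(K)}$. Dynamic programming along a chain, as in Schuch and Cirac (2010), is instead exponential in $p$. Our algorithm is cubic in $p$ for every $K$.

**Our contributions.** *(i) Closed forms.* We solve the two-panel problem up to one convex scalar minimisation, and give sharp bounds and an optimality certificate for longer chains (Sections 3 and 4.1).

*(ii) A dimension-free reduction.* For fixed $K$ and fixed accuracy, the global optimum costs $O(p^3)$ operations, the order of least squares (Section 4.2).

*(iii) Computational limits.* When $K$ grows, the problem is NP-hard even to approximate, and our approximation guarantee has the best possible power of $K$ in its exponent unless P = NP (Section 5).

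## 2 Problem Setup

All variables are centred. Panel $k$ has $p_k$ features, and $p=\max_k p_k$. We make two assumptions.

- **A1** *(Linear recursive model)* For $0\le k\le K$, the vector $X_{k+1}$ equals $\Gamma_kX_k$, plus a linear function of $X_0,\dots,X_{k-1}$, plus an error uncorrelated with $X_0,\dots,X_k$.
- **A2** *(Non-degeneracy)* The exposure has positive variance. For $1\le k\le K$, we have $p_k\ge2$, and the error covariance $\Sigma_k$ of panel $k$ is positive definite.

Set $\Sigma_0=\Sigma_{K+1}=1$ and $\omega_0=\omega_{K+1}=1$ by convention. Partialling out the upstream variables gives

$$
d_k=\frac{\omega_{k+1}^\top\Gamma_k\Sigma_k\omega_k}{\omega_k^\top\Sigma_k\omega_k}.
$$

Define the *links* and the whitened weights by

$$
B_k=\Sigma_{k+1}^{-1/2}\Gamma_k\Sigma_k^{1/2},\qquad
w_k=\frac{\Sigma_k^{1/2}\omega_k}{\|\Sigma_k^{1/2}\omega_k\|}.
$$

Thus $B_0$ is a column, $B_K$ is a row, and $w_0=w_{K+1}=1$. A *chain* is a sequence $w=(w_1,\dots,w_K)$ of unit vectors. The scale factors in (1) telescope, leaving

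$$
h(w)=\prod_{k=0}^K c_k(w),\qquad c_k(w)=w_{k+1}^\top B_kw_k. \tag{2}
$$

The same identity holds for least squares estimates whenever the sample version of A2 holds. All our results therefore apply to both population and sample links. Every collection of links arises from some Gaussian model.

Write $h^+=\max_w h$, $h^-=\min_w h$ and $H=\max_w|h|$. Negating $B_K$ exchanges the concordant and suppression problems. Two further quantities are

$$
\theta=B_KB_{K-1}\cdots B_0,\qquad S=\prod_{k=0}^K\|B_k\|,
$$

where matrix norms are spectral norms. Here $\theta$ is the effect along the path through all the full panels, and $S$ is the *path strength*. If a link is zero then $h\equiv0$, so we exclude this case in Sections 3 and 4.

## 3 Closed-Form Solutions

### 3.1 Geometric Reduction

The bisector result (He, 2026, Proposition 1) states that, in dimension at least two,

$$
\max_{\|w\|=1}(w^\top x)(w^\top y)=\tfrac12\left(x^\top y+\|x\|\|y\|\right). \tag{3}
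$$

The right side is also the maximum of $\tfrac12y^\top(I+R)x$ over matrices with $\|R\|\le1$. This observation extends along the chain.

**Proposition 1 (Cascade representation and sharp bounds).**

1. *We have*
$$
h^+=\max_{\|R_1\|,\dots,\|R_K\|\le1}2^{-K}B_K(I+R_K)B_{K-1}\cdots B_1(I+R_1)B_0 .
$$
2. *We have $2^{-K}(S+\theta)\le h^+\le S$ and $2^{-K}S\le H\le S$. All four bounds are attained for every $K$.*

The proof replaces one factor at a time by a bisector and then averages over signs (see the Supplementary Material). Using several composites in panel $k$ replaces $w_kw_k^\top$ by a projection of higher rank. Every projection has the form $(I+R)/2$, so one composite per panel is enough to reach the maximum.

Part 2 gives the serial version of He's global null: no chain has a nonzero effect exactly when some link vanishes. It also shows that, if all links have norm at least 3, then $H$ grows geometrically with $K$ even when $\theta=0$.

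**Proposition 2 (Equal angles).** *Suppose $B_1,\dots,B_{K-1}$ are scalar multiples of orthogonal matrices, and define $\varphi\in[0,\pi]$ by $\cos\varphi=\theta/S$. Then*

$$
h^+=S\cos^{K+1}\!\left(\frac{\varphi}{K+1}\right).
$$

The optimal composites divide the path angle into $K+1$ equal parts. This is the familiar calculation for a sequence of polarisers or projective measurements (Aharonov and Vardi, 1980). Here it implies that $h^+/S\to1$ as $K\to\infty$ for every angle, including $\varphi=\pi$, where $\theta=-S$.

### 3.2 Two Panels

Let $K=2$, and write $a=B_0$ and $z=B_2^\top$.

**Proposition 3 (Two-panel optimum).** *For $s>0$, let $\sigma(s)=\|B_1+s\,za^\top\|$. Then $\sigma(s)^2/s$ is convex and*

$$
h^+=\min_{s>0}\frac{\|B_1+s\,za^\top\|^2}{4s}. \tag{4}
$$

*Let $s_*$ be a minimiser. If $\sigma(s_*)>0$, then $B_1+s_*za^\top$ has a leading right and left singular pair $(w_1,w_2)$ with $w_2^\top B_1w_1=\sigma(s_*)/2$, and this pair is optimal. If $\sigma(s_*)=0$, any chain with $w_1\perp a$ is optimal.*

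The proof bounds a product by a square and shows that the bound is attained at $s_*$. Each step of the scalar search needs one leading singular value. The original weights are recovered as $\omega_k=\Sigma_k^{-1/2}w_k$.

Alternating the one-panel solution does not achieve (4). Take

$$
B_1=\operatorname{diag}(1,b),\qquad a=z=(0,1)^\top,\qquad 0<b<\tfrac12 .
$$

At $w_1=w_2=a$, each weight is optimal given the other, and $h=\theta=b$. Formula (4) gives $h^+=1/\{4(1-b)\}$, which is arbitrarily many times larger as $b\to0$. The optimum loads on the first feature of each panel, although neither feature responds to the exposure or affects the outcome. Thus the optimal weights need not lie in the span of the propagated path vectors.

## 4 Any Number of Panels

### 4.1 A Certificate of Global Optimality

Let $x=(x_0,x_1,\dots,x_K)$, where $x_0\in\mathbb R$ and $x_k\in\mathbb R^{p_k}$, and put $x_{K+1}=x_0$. Then each $c_k(x)=x_{k+1}^\top B_kx_k$ is a quadratic form in $x$. Define the symmetric matrix $J(t)$ by

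$$
x^\top J(t)x=\sum_{k=0}^Kt_kc_k(x).
$$

**Proposition 4 (Convex certificate).** *Let $K\ge2$, and let $\Lambda$ be the minimum of $\lambda_{\max}(J(t))$ over positive $t$ with $\prod_kt_k\ge1$. Then $h^+\le\Lambda^{K+1}$. If the leading eigenvalue is simple at a minimiser, equality holds. In that case, the blocks of the leading eigenvector, scaled so that $x_0=1$, form an optimal chain.*

This is a convex program in $K+1$ scalars, and its success can be checked from the output. By the Perron–Frobenius theorem, it always succeeds when the links have positive entries. Section 5 shows that it cannot always be exact unless P = NP.

### 4.2 A Dimension-Free Reduction

For one panel, the optimum lies in a computable plane however large $p$ is. The next result is an approximate counterpart for all chains. We count arithmetic operations and comparisons, and charge $O(N^3)$ for an $N\times N$ symmetric eigendecomposition.

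**Proposition 5 (Dimension-free reduction).** *Let $0<\epsilon\le1/2$. The constants in the exponents below are absolute.*

1. *In $(K/\epsilon)^{O(K)}p^3$ operations one can compute subspaces $W_k\subseteq\mathbb R^{p_k}$ of dimension at most $(K/\epsilon)^{O(K)}$ with the following property. For every chain $w$, there is a chain $w'$ with $w_k'\in W_k$ and $|h(w')-h(w)|\le\epsilon H/2$.*
2. *A chain with $h\ge h^+-\epsilon H$ and a chain with $h\le h^-+\epsilon H$ can be computed in*
$$
(K/\epsilon)^{O(K)}p^3+(K/\epsilon)^{O(K^2)}
$$
*operations.*
3. *For each fixed integer $L\ge2$, a chain with $|h|\ge2^{-1-2K/L}H$ can be computed in $O(Kp^3)$ operations.*

The substance of part 1 is that the subspaces can be computed without knowing the optimum. A chain enters the problem only through $2K+2$ quadratic forms. We collect leading eigenvectors of combinations of these forms, together with the directions coupled to them. A *random* vector in the resulting subspace reproduces the forms on average. The collected eigenvectors then leave enough room to reproduce its covariance contribution with a single deterministic vector.

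Part 3 cuts a long chain into short segments and joins their solutions with bisectors.

## 5 Computational Limits

The exponential time hypothesis asserts that, for some $c>0$, 3-SAT on $\ell$ variables cannot be solved in time $O(2^{c\ell})$.

**Proposition 6 (Hardness of long chains).** *Consider instances with rational links and $p\le K$. There is an absolute constant $c>0$ such that the following hold.*

1. *It is NP-hard to distinguish $h^+=H=1$ from $H\le1-cK^{-4}$.*
2. *Under the exponential time hypothesis, this cannot be done in time $2^{o(K)}$ times a polynomial in the input length.*
3. *For every $\delta\in(0,1)$, it is NP-hard to distinguish $h^+=H=1$ from $H\le\exp(-K^{1-\delta})$.*

The proof constructs a block of four links that is most efficient only when it passes its input on unchanged and that input satisfies one quadratic equation. A sequence of such blocks forces one vector to encode a satisfying assignment.

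Proposition 5 achieves an approximation factor $2\exp(\delta K)$ for every $\delta>0$. Part 3 shows that the power of $K$ in this exponent cannot be lowered in polynomial time unless P = NP.

## 6 Conclusion

The difficulty of finding optimal composite mediators is governed by the number of panels. One panel needs a bisector, and two need a singular pair and a scalar search. Any fixed number can be handled to fixed accuracy at cubic cost in the panel size. For unrestricted $K$, the problem is NP-hard even to approximate.

**Limitations.** Proposition 5 is a complexity result with impractically large constants; Propositions 3 and 4 are the methods intended for computation. At accuracy $\epsilon$ of order $K^{-4}$, a gap remains between the lower bound $2^{\Omega(K)}$ and the upper bound $2^{O(K^2\log K)}$. We have not treated sampling uncertainty, and we report no numerical experiments.

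The objective is a product of regression coefficients. The example in Section 3.2 shows that a large optimum does not establish that the selected features transmit the exposure's effect.

**Future directions.** Adjusting only for earlier composites, instead of the full upstream panels, gives a different objective that our results do not cover. It would also be useful to know how often the certificate of Proposition 4 succeeds for estimated links.

## Supplementary Material

### S1 Proofs of Propositions 1 and 2

*Proposition 1, part 1.* We have

$$
h(w)=B_Kw_Kw_K^\top B_{K-1}\cdots w_1w_1^\top B_0,
$$

and $\|2w_kw_k^\top-I\|=1$. Hence $h^+$ is at most the stated maximum.

Conversely, fix all factors of the cascade except $(I+R_k)/2$. Its value has the form $\tfrac12y^\top(I+R_k)x$, which is at most the right side of (3). We may therefore replace that factor by some $w_kw_k^\top$ without decreasing the value. Doing this for each $k$ gives a chain.

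*Part 2.* The upper bounds follow from $|c_k|\le\|B_k\|$. For the lower bounds, choose unit vectors with $B_ku_k=\|B_k\|v_k$, taking $u_0=v_K=1$. Put $R_k=s_ku_kv_{k-1}^\top$, where $s_k=\pm1$.

Expand the cascade and average over sign vectors with $\prod_ks_k=1$. Only the constant term and the term containing every $R_k$ survive. They equal $2^{-K}\theta$ and $2^{-K}S$. Thus $h^+\ge2^{-K}(S+\theta)$. Negating $B_K$ gives $-h^-\ge2^{-K}(S-\theta)$, and so $H\ge2^{-K}S$.

If all links have rank one, then $h=S\prod_{k=1}^K(w_k^\top v_{k-1})(w_k^\top u_k)$. By (3), taking $u_k\perp v_{k-1}$ for all $k$ attains the lower bounds. Taking $u_k=v_{k-1}$ attains the upper bounds. ∎

*Proposition 2.* Rescale the links and absorb the orthogonal matrices into the coordinates. The interior links become identities, and the end links become unit vectors at angle $\varphi$.

Suppose $h(w)>0$. Changing the sign of $w_k$ preserves $h$, so we can make every $c_k$ positive. The successive angles $\phi_0,\dots,\phi_K$ then lie in $[0,\pi/2)$, and their sum is at least $\varphi$. Since $\log\cos$ is concave and decreasing there,

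$$
\prod_k\cos\phi_k\le\cos^{K+1}\{\varphi/(K+1)\}.
$$

Equally spaced points on a shortest arc attain this bound. ∎

### S2 Proof of Proposition 3

For a chain $(w_1,w_2)$, put $x=w_2^\top B_1w_1$ and $y=w_2^\top za^\top w_1$. For every $s>0$,

$$
h=xy\le\frac{(x+sy)^2}{4s}\le\frac{\sigma(s)^2}{4s}.
$$

The function $\sigma$ is convex and nonnegative, so $\sigma(s)^2/s$ is convex. It diverges as $s\to0$ and as $s\to\infty$, so it has a minimiser $s_*$. If $\sigma(s_*)=0$, then $h^+\le0$, and $w_1\perp a$ gives $h=0$.

Otherwise, put $G=B_1+s_*za^\top$ and $\sigma_*=\|G\|$. Let $E$ be the leading right singular space of $G$. The leading singular pairs are $(u,Gu/\sigma_*)$ for unit $u\in E$. On these pairs, $y$ equals the quadratic form

$$
y(u)=(z^\top Gu)(a^\top u)/\sigma_* .
$$

By the formula for directional derivatives of a maximum, the left and right derivatives of $\sigma$ at $s_*$ are the minimum and maximum of $y(u)$ over unit $u\in E$. Optimality of $s_*$ places $\sigma_*/(2s_*)$ between these derivatives.

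A quadratic form on a unit sphere takes every value between its extremes. Some leading pair therefore has $s_*y=\sigma_*/2$. Since $x+s_*y=\sigma_*$, it also has $x=\sigma_*/2$, and hence $h=\sigma_*^2/(4s_*)$. ∎

### S3 Proof of Proposition 4

Testing on two adjacent blocks gives $\lambda_{\max}(J(t))\ge t_k\|B_k\|/2$ for each $k$. Together with $\prod_kt_k\ge1$, this shows that the minimum is positive and attained. By homogeneity, a minimiser has $\prod_kt_k=1$.

If $h(w)>0$, change signs so that all $c_k(w)>0$, and put $x=(1,w_1,\dots,w_K)$. The arithmetic–geometric mean inequality gives, at a minimiser,

$$
h(w)^{1/(K+1)}\le\frac{x^\top J(t)x}{K+1}\le\Lambda .
$$

Now suppose the leading eigenvalue is simple, and scale its eigenvector so that $\|x\|^2=K+1$. The eigenvalue is differentiable in $t_k$, with derivative $c_k(x)/(K+1)$. The Lagrange conditions make all the $t_kc_k(x)$ equal. Their sum is $(K+1)\Lambda$, so each equals $\Lambda$.

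Taking the inner product of block $k$ of the eigenvalue equation with $x_k$ gives

$$
\Lambda\|x_k\|^2=\tfrac12\{t_{k-1}c_{k-1}(x)+t_kc_k(x)\}=\Lambda,
$$

with indices modulo $K+1$. All blocks are therefore unit vectors. Choosing the overall sign so that $x_0=1$ gives a chain with $h=\Lambda^{K+1}$. ∎

### S4 Proof of Proposition 5

Rescale so that $\|B_k\|=1$ for all $k$. The first lemma lets us measure errors relative to $H$, which may be as small as $2^{-K}$.

**Lemma S1.** *If two chains satisfy $|c_k(w')-c_k(w)|\le\rho$ for all $k$, then*

$$
|h(w')-h(w)|\le H\{(1+4\rho)^{K+1}-1\}.
$$

*Proof.* By expanding the product (2), it suffices to show that, for every set $F$ of links,

$$
\prod_{k\notin F}|c_k(w)|\le4^{|F|}H. \tag{5}
$$

Free the weights of all panels that are endpoints of links in $F$, and keep the other weights fixed. At most $2|F|$ panels are freed. They form maximal runs of consecutive panels, and different runs involve disjoint links.

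Consider the run $i+1,\dots,j$. By Proposition 1, its weights can be chosen so that the absolute product along links $i,\dots,j$ is at least

$$
2^{-(j-i)}\|B_iw_i\|\,\|B_j^\top w_{j+1}\|.
$$

If $i\notin F$, then $\|B_iw_i\|\ge|c_i(w)|$. If $i\in F$, maximality of the run forces $i=0$, so this norm is 1. The same holds at the right end. Since every $|c_k(w)|\le1$, multiplying over the runs and the untouched links proves (5). ∎

The second lemma concerns arbitrary quadratic forms. Its last step combines Blackwell's (1956) approachability iteration with the choice of mutually non-interacting vectors used for higher-rank numerical ranges (Li and Poon, 2011).

**Lemma S2.** *Let $Q_1,\dots,Q_m$ be symmetric $N\times N$ matrices. Write $Q(\lambda)=\sum_j\lambda_jQ_j$ and $q(x)=(x^\top Q_jx)_{j=1}^m$, and suppose $\|Q(\lambda)\|\le\|\lambda\|$ for all $\lambda$. Let $0<\eta\le1/2$. In $\eta^{-O(m)}N^3$ operations one can compute a subspace $W$ of dimension at most $\eta^{-O(m)}$ such that, for every $\|x\|\le1$, some $x'\in W$ satisfies*

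$$
\|q(x')-q(x)\|\le7\eta .
$$

*Proof.* Note that $\|q(x)\|\le\|x\|^2$. Let $\mathcal N$ be an $\eta$-net of the unit sphere in $\mathbb R^m$ with $\eta^{-O(m)}$ points, obtained by normalising lattice points. Put $T=\lceil\eta^{-2}\rceil$ and $r=mT+1$. If $N\le r$, take $W=\mathbb R^N$. Assume from now on that $N>r$.

*Construction.* For $\lambda\in\mathcal N$, let $E_\lambda$ be spanned by $r$ leading eigenvectors of $Q(\lambda)$, and let $\mu_\lambda$ be its $r$th largest eigenvalue. Put $V=\sum_\lambda E_\lambda$. Then

$$
\lambda^\top q(y)\ge\mu_\lambda\|y\|^2\quad(y\in E_\lambda),\qquad
\lambda^\top q(\xi)\le\mu_\lambda\|\xi\|^2\quad(\xi\perp V). \tag{6}
$$

Partition $[-1,1]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta$. Let $\Pi_{\lambda i}$ be the nonzero spectral projections, for these intervals, of the compression of $Q(\lambda)$ to $V^\perp$. Choose a unit vector $e_{\lambda i}$ in the range of each.

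Let $U\subseteq V^\perp$ be spanned by all the $e_{\lambda i}$ and all the spaces $\Pi_{\lambda i}Q(\lambda)V$. Put $W=V\oplus U$. We have

$$
\dim V\le r|\mathcal N|,\qquad
\dim U\le|\mathcal N|\lceil2/\eta\rceil(\dim V+1).
$$

The construction uses at most $2|\mathcal N|$ eigendecompositions, together with matrix products and orthogonalisations. This gives the dimension and cost bounds.

*Step 1: approximation on average.* Write $x=v+\xi$, with $v\in V$ and $\xi\perp V$. Fix $\lambda\in\mathcal N$. Let $f_i$ be the unit vector along $\Pi_{\lambda i}Q(\lambda)v$, or $e_{\lambda i}$ if that vector is zero. Define

$$
\xi_\lambda=\sum_i\|\Pi_{\lambda i}\xi\|\,f_i\in U .
$$

Then $\|\xi_\lambda\|=\|\xi\|$. Replacing $\xi$ by $\xi_\lambda$ does not decrease the cross term $2v^\top Q(\lambda)\xi$. It changes $\xi^\top Q(\lambda)\xi$ by at most $\eta$, because the mass in each spectral interval is preserved. Hence

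$$
\lambda^\top\{q(x)-q(v+\xi_\lambda)\}\le\eta .
$$

The vector in braces has norm at most 2. Its inner product with any unit vector within $\eta$ of $\lambda$ is therefore at most $3\eta$. By separation, $q(x)$ is within $3\eta$ of the convex hull of the points $q(v+\xi_\lambda)$.

Thus there is a random vector $\zeta\in U$, with $\|\zeta\|\le1$, such that

$$
\|\mathbb E\,q(v+\zeta)-q(x)\|\le3\eta .
$$

Put $\bar x=v+\mathbb E\zeta\in W$ and $\tau=\mathbb E\|\zeta-\mathbb E\zeta\|^2\le1$. If $\tau=0$, take $x'=\bar x$. Otherwise,

$$
\mathbb E\,q(v+\zeta)=q(\bar x)+\tau g,\qquad
g=\tau^{-1}\mathbb E\,q(\zeta-\mathbb E\zeta).
$$

Here $\|g\|\le1$. Since $\zeta-\mathbb E\zeta\perp V$, (6) gives $\lambda^\top g\le\mu_\lambda$ for every $\lambda\in\mathcal N$.

*Step 2: removing the randomness.* We choose unit vectors $y_1,\dots,y_T\in V$ in turn. Write $\Delta_t=\sum_{s\le t}\{g-q(y_s)\}$, with $\Delta_0=0$.

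At step $t$, choose $\lambda\in\mathcal N$ within $\eta$ of the direction of $\Delta_{t-1}$, or arbitrarily if $\Delta_{t-1}=0$. Choose $y_t\in E_\lambda$ orthogonal to $Q_j\bar x$ and $Q_jy_s$ for all $j$ and all $s<t$. This is possible because there are at most $mt<r$ linear conditions.

By (6), $\lambda^\top\{g-q(y_t)\}\le0$. Since $\|g-q(y_t)\|\le2$,

$$
\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2+4\eta\|\Delta_{t-1}\|+4
\le(\|\Delta_{t-1}\|+2\eta)^2+4 .
$$

Induction and the triangle inequality in $\mathbb R^2$ give $\|\Delta_t\|\le2\eta t+2\sqrt t$. Therefore $\|\Delta_T\|/T\le4\eta$.

Set $x'=\bar x+\sqrt{\tau/T}\sum_ty_t\in W$. All cross terms vanish, so

$$
q(x')=q(\bar x)+\tau g-\tau\Delta_T/T .
$$

This is within $7\eta$ of $q(x)$. ∎

*Proof of part 1.* In the notation of Section 4.1, consider the $m=2K+2$ forms $\|x_k\|^2$ and $c_k(x)$, for $0\le k\le K$. Each has norm at most 1, so after division by $\sqrt m$ they satisfy the hypothesis of Lemma S2. Choose $\eta$ so that

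$$
\rho:=7\eta\sqrt m\,(K+1)=\frac{\epsilon}{32(K+1)} .
$$

Let $W_k$ be the projection of $W$ onto block $k$, enlarged to dimension two if necessary.

Given a chain $w$, apply the lemma to $(1,w_1,\dots,w_K)/\sqrt{K+1}$ and undo the scaling. We obtain $x'\in W$ with

$$
\bigl|\|x_k'\|^2-1\bigr|\le\rho,\qquad |c_k(x')-c_k(w)|\le\rho .
$$

Choose its overall sign so that $x_0'>0$, and put $w_k'=x_k'/\|x_k'\|\in W_k$. Since

$$
c_k(x')=\|x_k'\|\|x_{k+1}'\|\,c_k(w')
$$

and $|c_k(w')|\le1$, we have $|c_k(w')-c_k(w)|\le2\rho$. Lemma S1 gives

$$
|h(w')-h(w)|\le H(e^{\epsilon/4}-1)\le\epsilon H/2 .
$$

*Proof of part 2.* We use Theorem 1.2 of Grigoriev and Pasechnik (2005). Let $q:\mathbb R^N\to\mathbb R^m$ have components of degree at most two, and let $f$ be a polynomial of degree at most $d$, all with integer coefficients. In $(dN)^{O(m)}$ arithmetic operations one can compute algebraic representations of points meeting every connected component of $\{x:f(q(x))=0\}$. The degrees of these representations are $(dN)^{O(m)}$, and their bit lengths are at most $(dN)^{O(m)}$ times that of the input.

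Express the links in orthonormal bases of the $W_k$. Round their entries to $O(K\log(K/\epsilon))$ bits, so that $h$ changes uniformly by at most $\epsilon2^{-K}/8$. The values of the rounded objective form an interval containing zero, since the product of spheres is connected. A rational number $t$ belongs to this interval exactly when

$$
\sum_{k=0}^K(\|x_k\|^2-1)^2+\Bigl(\prod_{k=0}^Kc_k(x)-t\Bigr)^2=0
$$

has a real solution.

The cited theorem decides this, and supplies a solution, in $(K/\epsilon)^{O(K^2)}$ operations. Bisection locates both endpoints to accuracy $\epsilon2^{-K}/8$ in $O(K+\log(1/\epsilon))$ steps. Numerically evaluating the two algebraic solutions, to the same accuracy in $h$, stays within this cost bound.

The rounding error enters twice, so these errors total at most $\epsilon2^{-K}/2\le\epsilon H/2$. Adding the error from part 1 proves the claim.

*Proof of part 3.* Cut the chain at those panels $L,2L,\dots$ that do not exceed $K-1$. There are $\nu\le K/L$ cuts. Allow the two segments meeting at a cut to use different unit vectors there. This relaxes the problem, so the product of the segment optima is at least $H$.

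A free end can be represented within our original problem. For any matrix $B$ and vector $u$,

$$
\max_{\xi^2+\|y\|^2=1}|2\xi\,u^\top By|=\|B^\top u\|=\max_{\|y\|=1}|u^\top By|. \tag{7}
$$

Thus a free left end is equivalent to a panel with weight $(\xi,y)$, incoming link $(2,0)^\top$ and outgoing link $(0\;\,B)$. A free right end is handled by transposition.

Each segment is therefore an instance with at most $L+2$ panels. Part 2 with $\epsilon=1/2$ attains half its absolute optimum in $O(p^3)$ operations.

Keep the resulting interior weights. At a cut panel $k$, put $x=B_{k-1}w_{k-1}$ and $y=B_k^\top w_{k+1}$. Both neighbours are interior to their segments. By (3), applied to $y$ or $-y$, we can choose $w_k$ with

$$
|w_k^\top x|\,|w_k^\top y|\ge\tfrac12\|x\|\|y\|.
$$

The assembled chain has $|h|\ge2^{-(\nu+1)}2^{-\nu}H$. ∎

### S5 Proof of Proposition 6

We reduce from positive one-in-three satisfiability. Given triples of distinct indices from $\{1,\dots,\ell\}$, this problem asks for signs $\sigma_1,\dots,\sigma_\ell$ with

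$$
1+\sigma_i+\sigma_j+\sigma_k=0
$$

for every triple. It is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). The standard reductions from 3-SAT have linear size, so under the exponential time hypothesis it has no $2^{o(\ell)}$ algorithm (Impagliazzo et al., 2001).

*Construction.* Index the coordinates of $\mathbb R^{\ell+1}$ by $0,\dots,\ell$. Let $\Pi$ be the orthogonal projection onto the subspace defined by

$$
u_0/7+u_i+u_j+u_k=0\quad\text{for every triple}.
$$

This matrix is rational and computable in polynomial time.

For $1\le i\le\ell$, let $C_i$ be diagonal, with $7/5$ in position $0$, $1/5$ in position $i$, and 1 elsewhere. Let $D_i$ be obtained by exchanging the entries $7/5$ and $1/5$. For a unit vector $x$,

$$
\|C_ix\|^2\|D_ix\|^2=1-\left(\tfrac{24}{25}\right)^2(x_0^2-x_i^2)^2 . \tag{8}
$$

Use the following links, in order:

$$
\binom20,\quad (0\;\,\Pi),\quad
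C_1,D_1,D_1,C_1,\quad\dots,\quad C_\ell,D_\ell,D_\ell,C_\ell,\quad
\binom0I,\quad(2\;\,0).
$$

The first and last panels have dimension $\ell+2$, and the others have dimension $\ell+1$. There are $K=4\ell+3$ panels.

Let $u^{(0)}$ be the weight entering the first block of four links, and $u^{(i)}$ the weight leaving block $i$. By (7), the first two links contribute at most $\|\Pi u^{(0)}\|\le1$ in absolute value, and the last two contribute at most 1.

Write the successive weights of block $i$ as $u^{(i-1)},x,v,x',u^{(i)}$. The block contributes

$$
\bigl\{(u^{(i-1)})^\top C_ix\cdot v^\top D_ix\bigr\}
\bigl\{v^\top D_ix'\cdot(u^{(i)})^\top C_ix'\bigr\}. \tag{9}
$$

By (8), each expression in braces has absolute value at most 1. Hence $H\le1$.

*Satisfiable instances.* Let $u$ be the unit vector along $(7,\sigma_1,\dots,\sigma_\ell)$, so that $\Pi u=u$. Set every $u^{(i)}=u$. In block $i$, take $x=x'$ along $C_i^{-1}u$, and $v$ along $D_ix$. Then $x_0^2=x_i^2$, so both expressions in (9) equal 1. Give the first and last panels the weight $(1,u)/\sqrt2$. This chain has $h=1$.

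*Near-optimal chains give assignments.* Suppose $|h|\ge1-\gamma$. Each of the factors bounded by 1 above is then at least $1-\gamma$ in absolute value. Below, all constants are absolute, and distances between unit vectors are taken up to sign.

In block $i$, the first expression in (9) is the product of two cosines and $\|C_ix\|\|D_ix\|$. All three have absolute value at least $1-\gamma$. Consequently:

- $u^{(i-1)}$ is within $\sqrt{2\gamma}$ of the direction of $C_ix$;
- $v$ is within $\sqrt{2\gamma}$ of the direction of $D_ix$;
- $|x_0^2-x_i^2|=O(\sqrt\gamma)$, by (8).

The second expression similarly places $v$ near the direction of $D_ix'$, and $u^{(i)}$ near that of $C_ix'$. The matrix $C_iD_i^{-1}$ has condition number 49, so it induces a 98-Lipschitz map on directions. It follows that $u^{(i)}$ is within $O(\sqrt\gamma)$ of $u^{(i-1)}$.

Next, for $\bar u=C_ix/\|C_ix\|$,

$$
\bar u_0^2-49\bar u_i^2=\frac{49}{25}\,\frac{x_0^2-x_i^2}{\|C_ix\|^2}=O(\sqrt\gamma),
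$$

because $\|C_ix\|\ge1/5$. Summing the distances between successive blocks, we find that $u=u^{(0)}$ satisfies

$$
|u_0^2-49u_i^2|\le\kappa\quad(1\le i\le\ell),\qquad
\|u-\Pi u\|\le\sqrt{2\gamma},
$$

where $\kappa=O(\ell\sqrt\gamma)$.

Take $\gamma=c_1\ell^{-4}$, with $c_1$ small enough that $\ell\kappa\le1/24$ and $28\sqrt{\ell\gamma}\le1/4$. Since $u$ is a unit vector,

$$
1\le u_0^2(1+\ell/49)+\ell\kappa/49,
$$

which gives $u_0^2\ge1/(2\ell)$. Let $\sigma_i$ be the sign of $u_i/u_0$. Then

$$
|7u_i/u_0-\sigma_i|\le|49u_i^2/u_0^2-1|\le2\ell\kappa .
$$

Each equation defining the range of $\Pi$ has a normal vector of length less than 2. For every triple, therefore,

$$
|1+\sigma_i+\sigma_j+\sigma_k|
\le6\ell\kappa+\frac{14\sqrt{2\gamma}}{|u_0|}
\le6\ell\kappa+28\sqrt{\ell\gamma}\le\tfrac12 .
$$

The left side is an integer, so it is zero and the instance is satisfiable. Unsatisfiable instances thus have $H\le1-c_1\ell^{-4}$. Since $K=4\ell+3$, parts 1 and 2 follow.

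*Amplification.* Concatenate $\nu$ copies of the construction, joining consecutive copies by the rank-one link $B_0B_K$ formed from the end links of one copy. The objective is the product of the $\nu$ separate objectives. Satisfiable instances still have $h^+=H=1$, while unsatisfiable instances have

$$
H\le\exp(-c_1\nu\ell^{-4}).
$$

Take $\nu=\ell^b$ for a fixed integer $b>5/\delta$. The new number of panels is $K'=\ell^b(4\ell+3)$, which is polynomial in $\ell$. For all large $\ell$, we have $c_1\ell^{b-4}\ge(K')^{1-\delta}$. This proves part 3. ∎
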